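\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[breaklinks]{hyperref}

\DeclareMathOperator{\DPLL}{DPLL}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cL}{\mathsf{L}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\bits}{\{0,1\}}

\begin{document}

\title{Exponential lower bounds on satisfiable formulas for DPLL with
random-access heuristics of bounded time and memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower bounds for DPLL with random-access heuristics}
\institute{}
\maketitle

\begin{abstract}
A $\DPLL$ algorithm for SAT is a backtracking search in which a heuristic names
the next variable and the value to be tried first. Exponential lower bounds on
satisfiable formulas are known for particular heuristics, and for classes of
heuristics that choose values at random, see only a part of the formula, or read
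it sequentially.

We prove an unconditional lower bound for heuristics that have random access to
the whole formula and are limited only in time and memory. For every
$c<(1+\sqrt5)/2$ there is $\varepsilon>0$ with the following property. For every
deterministic heuristic that works in time $O(N^c)$ and space $O(N^\varepsilon)$
on formulas of size $N$, there are infinitely many satisfiable $7$-CNF formulas
with $n$ variables and $O(n)$ clauses on which $\DPLL$ makes $2^{\Omega(n)}$
recursive calls. The main step is a time-space lower bound for finding a single
literal of a satisfying assignment, when the algorithm is free to choose the
variable. We also show that the bound $2^{\Omega(n)}$ holds for all deterministic
logarithmic-space heuristics if and only if $\cL\neq\NP$.

\keywords{DPLL \and SAT \and random-access machines \and time-space lower bounds
\and space-bounded computations}
\end{abstract}

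\section{Introduction}

The algorithms of Davis, Putnam, Logemann and Loveland~\cite{DP,DLL} decide the
satisfiability of a CNF formula by splitting. A heuristic names a variable and a
value, and the other value is tried only after the first one has been refuted. On
an unsatisfiable formula the recursion tree yields a resolution refutation, so
lower bounds for resolution~\cite{Urquhart,BW} apply whatever the heuristic is.
On a satisfiable formula everything depends on the heuristic. If $\cP=\NP$, then
a polynomial-time heuristic leads to a satisfying assignment without any
backtracking. The question is how much computational power a heuristic can be
given before we lose the lower bound.

The first lower bounds on satisfiable formulas concerned particular
heuristics~\cite{Nikolenko,ABM}. Alekhnovich, Hirsch and Itsykson~\cite{AHI}
treated two general classes: drunken heuristics, whose values are random, and
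myopic heuristics, which see the signs of only a few clauses. Their approach was
extended to algorithms that cut off branches~\cite{IS} and to the inversion of
Goldreich's function~\cite{CEMT}. Gaevoy~\cite{Gaevoy}, whose paper is our
starting point, proposed to bound the memory of the heuristic. That paper proves
bounds of the form $2^{N/\mathrm{polylog}\,N}$ for deterministic heuristics that
read a formula of size $N$ once and use $o(N/\log N)$ memory. By a reduction to
this case, it also covers heuristics with a two-way input head and
$(1-\varepsilon)\log N$ bits of memory. Both results rely on the fact that little
information passes from one part of the input tape to another. This fails for a
heuristic that keeps several pointers into the formula.

For SAT itself, lower bounds against random-access machines are known. Fortnow,
Lipton, van Melkebeek and Viglas~\cite{FLMV} showed that for every
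$c<\phi=(1+\sqrt5)/2\approx1.618$ there is $\varepsilon>0$ such that SAT cannot
be solved in time $N^c$ and space $N^\varepsilon$. Williams~\cite{Williams}
raised the exponent to $2\cos(\pi/7)\approx1.801$, which is the best published
value we know of (see also~\cite{WX}). These results do not give lower bounds for
heuristics, because a heuristic does not have to decide anything. It may name a
variable whose value is obvious or irrelevant, and an encoding of a computation
has many such variables. To decide satisfiability by self-reduction one calls the
heuristic about $N$ times and stores all its answers. This takes linear space and
at least quadratic time, which the known bounds do not exclude.

\emph{Our contribution.} We prove that for every $c<\phi$ there is
$\varepsilon>0$ such that every deterministic random-access heuristic with time
$O(N^c)$ and space $O(N^\varepsilon)$ makes $\DPLL$ run for $2^{\Omega(n)}$ steps
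on infinitely many satisfiable $7$-CNF formulas with $n$ variables and $O(n)$
clauses (Theorem~\ref{thm:main}). No complexity assumption is used. To our
knowledge, this is the first such bound for a class of random-access heuristics
defined by time and memory alone. Compared with the two-way model
of~\cite{Gaevoy}, the memory grows from less than one address to a power of $N$.
The results of~\cite{Gaevoy} are not special cases of ours, since they allow
either more memory or more time, and they give hard formulas for all values of
the size parameter.

Without a time bound we obtain an exact characterization. Gaevoy observed that
one cannot go much further without proving $\cL\neq\NP$. We show that this
separation is also sufficient: it is equivalent to the bound $2^{\Omega(n)}$ for
all deterministic logarithmic-space heuristics (Theorem~\ref{thm:logspace}).

The core of the paper is a time-space lower bound for \emph{pickers}, that is,
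algorithms that return one literal of some satisfying assignment
(Theorem~\ref{thm:picker}). We change variables so that every answer of a picker
involves a \emph{mask}, a bit of our choice. With hash values as masks, a short
sequence of answers leaves very few solutions. After that, the pigeonhole
principle gives two different masks that receive the same answer, and the
variable chosen by the picker cancels when the two answers are compared. The
result is a weak selection procedure. It is nondeterministic, and it works only
for circuits with relatively few solutions. We then build a speedup argument that
never leaves this class of circuits, and it contradicts a diagonalization.

Several ingredients come from earlier work. Masks extend the pairs of opposite
assignments used in~\cite{Gaevoy}, and the hashing is in the spirit of Valiant
and Vazirani~\cite{VV}. The selection procedure resembles the multi-selectors
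of~\cite{HJRW}. The advice argument in Lemma~\ref{lem:eval} follows Ko~\cite{Ko}
and Amir, Beigel and Gasarch~\cite{ABG}. The recursion that produces the golden
ratio is that of~\cite{FLMV}, and the diagonalization is Kannan's~\cite{Kannan}.
Recovering witnesses from partial information has been studied for oracles that
reveal many bits~\cite{GHLP} and for membership
comparators~\cite{Sivakumar,BenDaniel}. Those reductions lose at least polynomial
factors, which we cannot afford.

\emph{Further research.} An algorithm for SAT gives a heuristic that is never
wrong, so an exponent above $2\cos(\pi/7)$ in Theorem~\ref{thm:main} would
improve the bound of~\cite{Williams}. The range between $\phi$ and
$2\cos(\pi/7)$ remains open. Williams speeds up computations that read long
guessed strings, and the resulting circuits have too many solutions for our
selection procedure. Our $\varepsilon$ is very small, and it would be interesting
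to reach every $\varepsilon<1$ when $c$ is close to $1$. We do not treat
randomized heuristics or algorithms with restarts.

\section{Small space with random access}\label{sec:space}

A machine has a read-only input, which it accesses by writing an address, and a
work memory whose size is measured in bits. For definiteness we use Turing
machines with an address tape. One step of a word RAM with $S$ bits of memory
takes $(S+\log N)^{O(1)}$ steps in this model. Since the condition $c<\phi$ is
strict and $\varepsilon$ may be decreased, our theorems hold for word RAMs too.

A formula is given by its numbers of variables and clauses, followed by the list
of clauses. All literals are written with the same number of bits. A clause may
be repeated, and a variable may occur in a clause more than once, so we write
each clause of a $k$-CNF with exactly $k$ literals. The \emph{size} of a formula
is the number of variables plus the number of occurrences of literals. It differs
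from the bit length by a logarithmic factor.

The following convention is used here and in Section~\ref{sec:speedup}. A
constant $0<\varepsilon\le1$ is fixed, $s$ is a large integer, and $t$ is a real
number with $1\le t\le s^{1/\varepsilon}$. A quantity is \emph{small} if it is at
most $s^{O(1)}$, and $\tO(t)$ stands for $t\cdot s^{O(1)}$. In each lemma, the
exponents hidden in the conclusion depend only on the exponents hidden in the
hypothesis and on the constant $c$ of Section~\ref{sec:speedup}. They do not
depend on $\varepsilon$ or on the particular picker, which affect only how large
$s$ has to be. Note that $(\tO(t))^{\varepsilon}$ is small and that
$\log\tO(t)=o(\sqrt s)$.

\begin{definition}
A \emph{procedure} is a machine that uses small space and receives, besides its
input, a small advice string and a small guess string. The advice does not depend
on the input. On every input and guess the procedure either fails or produces an
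output. It \emph{solves} a problem if, on every input, some guess leads to an
output and all outputs are correct.
\end{definition}

Circuits have fan-in two, their gates are numbered in topological order, and
inputs count as gates. A \emph{solution} of a circuit is the vector of values of
all gates on an accepted input. We identify a circuit with the usual $3$-CNF that
has one variable for each gate and whose satisfying assignments are the
solutions.

\begin{definition}
A circuit is \emph{succinct} if a circuit of small size computes the type and the
predecessors of a gate from its number. It is \emph{thin} if it is succinct and
has at most $2^{s^{O(1)}}$ solutions. A circuit with distinguished groups of
inputs $x$ and $y$ \emph{defines} a function $f$ if $f(x)=y$ holds exactly when
some solution has these values of $x$ and $y$.
\end{definition}

All functions that we define in this way have arguments and values of small
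length. A thin circuit may have many further inputs; only the number of its
solutions is restricted. The next lemma is the standard simulation of random
access by sorting (see~\cite{vM}). We need the fact that it creates no extra
solutions.

\begin{lemma}\label{lem:sim}
Let a procedure run in time $T$ on inputs $C$ of a given length at most $T$,
where $\log T$ is small. There is a succinct circuit of size $\tO(T)$, with $C$
and the guess $\gamma$ among its inputs, that has exactly one solution for each
pair $(C,\gamma)$ on which the procedure does not fail, and no other solutions.
The output of the procedure appears on designated gates.
\end{lemma}
\begin{proof}
We may assume that the procedure reads one bit of $C$ at each step. Add inputs
$\rho_1,\dots,\rho_T$ for the bits that it reads. One step is computed by a small
circuit with the advice built in. A chain of $T$ copies of this circuit computes
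the output, and it computes the address $a_j$ read at step $j$ from $\gamma$ and
$\rho_1,\dots,\rho_{j-1}$. Sort all pairs $(a_j,\rho_j)$ and $(i,C[i])$ by their
first components with Batcher's network~\cite{Batcher}, which is succinct and has
$O(T\log^2T)$ comparators. Accept if the procedure has not failed and neighbouring
pairs with equal addresses carry equal bits. The last test says that
$\rho_j=C[a_j]$ for all $j$. By induction on $j$, exactly one sequence $\rho$
passes it. \qed
\end{proof}

\section{DPLL}

A \emph{heuristic} $H$ is a deterministic algorithm that maps a CNF formula to
one of its variables $x$ and a value $b$. The algorithm $\DPLL_H$ accepts a
formula $\Phi$ without clauses and rejects a formula with an empty clause.
Otherwise it computes $(x,b)=H(\Phi)$ and runs on $\Phi[x\coloneqq b]$. If that
call rejects, it returns the result of the call on $\Phi[x\coloneqq 1-b]$. Two
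separate heuristics for the variable and for the value can be merged into one
within the same time and space bounds.

\begin{definition}
A heuristic \emph{errs} on a satisfiable formula $\Phi$ if its answer $(x,b)$
makes $\Phi[x\coloneqq b]$ unsatisfiable. A \emph{picker} is a heuristic for
$5$-CNF formulas that never errs. On an unsatisfiable formula a picker returns an
arbitrary variable and value.
\end{definition}

An error is harmless if it can be refuted quickly, so we first make all errors
expensive. Let $T_m$ be a Tseitin formula of odd total charge on the $5$-regular
bipartite expander of Gabber and Galil~\cite{GG} with $m^2$ vertices on each
side. It is an unsatisfiable $5$-CNF with $5m^2$ variables and $32m^2$ clauses.
Each clause can be computed from its number in time $\mathrm{polylog}\,m$ and
space $O(\log m)$.

\begin{lemma}[\cite{Urquhart,BW}]\label{lem:tseitin}
Every resolution refutation of $T_m$, or of $T_m$ with one variable substituted,
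has size $2^{\Omega(m^2)}$.
\end{lemma}

Indeed, a substitution gives a Tseitin formula on the graph with one edge
deleted. This graph is still connected, and every cut with at least a third of
the vertices on each side has $\Omega(m^2)$ edges. These are the hypotheses of
the bound for Tseitin formulas in~\cite{BW}.

Let $F$ be a $5$-CNF of size $N$ over variables $v_1,v_2,\dots$, and let $m$ be
the least integer with $5m^2\ge N$. Add new variables $v_i$ together with clauses
expressing $v_i=v_1$, so that the resulting formula $F'$ has exactly $5m^2$
variables. Write $T_m$ over the same variables. The formula $\widehat F$ has two
more variables $u,u'$ and consists of the clauses
\begin{align*}
&D\lor u\lor u', && D\lor\lnot u\lor\lnot u' && \text{for each clause $D$ of $F'$},\\
&D\lor u\lor\lnot u', && D\lor\lnot u\lor u' && \text{for each clause $D$ of $T_m$},\\
&\lnot v_1\lor u\lor u', && v_1\lor\lnot u\lor\lnot u'.
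\end{align*}
It is a $7$-CNF with $n=\Theta(N)$ variables and $O(n)$ clauses. It has no unit
clauses and no pure literals.

\begin{lemma}\label{lem:hard}
\begin{enumerate}
\item If $\widehat F[x\coloneqq b]$ is unsatisfiable, then each of its resolution
refutations has size $2^{\Omega(n)}$.
\item Let $H$ be a heuristic with time $O(N^c)$ and space $O(S(N))$, where $S(N)$
is $N^\varepsilon$ or $\log N$. If $H$ errs on only finitely many formulas
$\widehat F$, then there is a picker with time $N^c\,\mathrm{polylog}\,N$ and
space $O(S(N))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any substitution $x\coloneqq b$ can be extended by values of $u$ and $u'$ with
$u\neq u'$. This turns $\widehat F$ into $T_m$ with at most one variable
substituted. Substitutions do not increase the size of a refutation, so the first
claim follows from Lemma~\ref{lem:tseitin}.

Since $T_m$ is unsatisfiable, $u=u'$ in every satisfying assignment of
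$\widehat F$. Hence these assignments are exactly the satisfying assignments of
$F$, extended by giving the value of $v_1$ to every new variable. The picker runs
$H$ on $\widehat F$ and computes each requested bit of $\widehat F$ from $F$ in
polylogarithmic time and logarithmic space. If $H$ names a new variable, the
picker names $v_1$ with the same value. The finitely many exceptions are handled
by a table. \qed
\end{proof}

We will call a picker only after a change of variables. A \emph{query} consists
of a $3$-CNF $F$, two distinct variables $p$ and $q$ of $F$, called \emph{masks},
and a set $X$ of variables other than $p,q$. Its \emph{forms of type $p$} are $p$
and $p\oplus w$ for the variables $w\notin X\cup\{p,q\}$. Its \emph{forms of type
$q$} are $q$ and $q\oplus w$ for $w\in X$.

\begin{lemma}\label{lem:query}
One call of a picker on a formula of size linear in that of $F$ answers a query
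with an equation $L=b$, where $L$ is one of the forms and $b\in\bits$. If $F$ is
satisfiable, then so is $F\land(L=b)$.
\end{lemma}
\begin{proof}
Take the forms as new variables. This is an invertible change of variables, and
each old variable is either a mask or the sum of a new variable and a mask. Once
the values of $p$ and $q$ are fixed, a clause of $F$ becomes a clause in the new
variables. So each clause of $F$ is equivalent to four clauses of width five, one
for each pair of values of $p$ and $q$. Run the picker on this $5$-CNF. \qed
\end{proof}

The number of possible answers is twice the number of variables of $F$. Each
clause given to the picker is computed from one clause of $F$ and three tests of
membership in $X$.

\section{Speeding up computations with a picker}\label{sec:speedup}

Throughout this section we assume that some picker works in time $O(N^c)$ and
space $O(N^\varepsilon)$, where $1<c<2$. Consider a query of size $\tO(t)$ whose
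clauses and set $X$ can be accessed in small time. The formula for the picker
need not be stored, so such a query is answered in time $\tO(t^c)$ and small
space.

The key lemma replaces the variable chosen by the picker with one of $s$ gates
chosen by us.

\begin{lemma}\label{lem:select}
Let $K$ be a thin circuit of size $\tO(t)$ with gates $e_1,\dots,e_s$, at most
one of which is true in any solution. There is a procedure with running time
$\tO(t^c)$ that solves the following problem. Given a list $E$ of $\tO(t)$
clauses of width at most two over the gates of $K$, find $a\in\{1,\dots,s\}$ such
that, if $K\land E$ is satisfiable, then it has a solution with $e_a=0$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of solutions of $K$, let $|Z|\le2^\sigma$ with $\sigma$ a small
integer, and put $k=\lfloor\sqrt s\rfloor$. All queries below have size $\tO(t)$.
Hence, for large $s$, each of them has at most $2^{k/2}$ possible answers.

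\emph{Step 1: leaving fewer than $k$ solutions.} Let $\mathbb F$ be the smallest
field of characteristic two with more than $2^{2\sigma}|K|$ elements, where $|K|$
is the number of gates. For $\alpha\in\mathbb F$ and $z\in Z$ put
$\pi(z)=\sum_{j=1}^{|K|}z_j\alpha^j$. Two distinct solutions have the same value
of $\pi$ for at most $|K|$ values of $\alpha$, so we can fix $\alpha$ for which
$\pi$ is injective on $Z$. Add to $K\land E$ gates that compute $\pi$ by Horner's
rule, and call the result $F_0$.

Put $R=2\sigma+1$. We will choose polynomials $P_1,Q_1,\dots,P_R,Q_R$ over
$\mathbb F$ of degree less than $k$. In round $i=1,\dots,R$, add to $F_{i-1}$ two
disjoint small blocks of gates. The first block has output $p_i$, the first bit
of $P_i(\pi(z))$, and the second has output $q_i$, the first bit of
$Q_i(\pi(z))$. The coefficients are constant gates of their blocks, so the
numbering of gates does not depend on them. Query this formula with masks
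$p_i,q_i$ and with $X$ consisting of the gates of the first block other than
$p_i$. Add the answer, as at most two clauses, to obtain $F_i$. By
Lemma~\ref{lem:query}, $F_R$ is satisfiable if $K\land E$ is.

We claim that the polynomials can be chosen so that, for every sequence of $R$
possible answers, fewer than $k$ elements of $Z$ satisfy all $R$ equations.
Choose them independently and uniformly at random. Fix $k$ distinct elements of
$Z$ and a sequence of possible answers. If the $i$-th equation has type $p$, then
it equates $p_i$ with an expression that does not depend on $P_i$. Condition on
$Q_i$ and on the polynomials of the earlier rounds. The values of $p_i$ on our
$k$ elements are still independent and uniform, so all of them satisfy the
equation with probability $2^{-k}$. If the equation has type $q$, then it equates
$q_i$ with an expression that does not depend on $Q_i$, and the same argument
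applies with $P_i$ and $Q_i$ exchanged. Thus the $k$ elements satisfy all the
equations with probability $2^{-kR}$. By the union bound, the claim fails with
probability at most
\[
2^{\sigma k}\cdot2^{kR/2}\cdot2^{-kR}=2^{-k/2}<1 .
\]
Put good polynomials into the advice, together with $\mathbb F$, $\alpha$ and the
description of $K$. They do not depend on $E$, and $F_R$ has fewer than $k$
solutions for every $E$.

\emph{Step 2: passing to a unique solution.} For $1\le m<k$, let $G_m$ consist of
$m$ copies of $F_R$ on disjoint variables, together with gates that require the
$m$ values of $\pi$ to increase strictly as binary strings. If $F_R$ has exactly
$m$ solutions, then $G_m$ has exactly one. From now on $e_1,\dots,e_s$ denote the
gates of the first copy.

\emph{Step 3: excluding one index.} Fix $m$ and distinct indices
$a_1,\dots,a_k$. We show how to find one of them, say $a$, such that $e_a=0$ in
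the solution of $G_m$ whenever this solution exists and is unique. For
$S\subseteq\{3,\dots,k\}$, add to $G_m$ gates $o_2,\dots,o_k$, where $o_2=0$ and
\[
o_j=\begin{cases}o_{j-1}\lor e_{a_j}&\text{if } j\in S,\\
o_{j-1}&\text{otherwise.}\end{cases}
\]
Consider the query with masks $p=o_k$, $q=e_{a_1}$ and with
$X=\{o_2,\dots,o_{k-1}\}$. The set of possible answers is the same for all $S$.
Since $2^{k-2}>2^{k/2}$, two different sets $S$ and $S'$ receive the same answer
$L=b$. This is true whether or not $G_m$ is satisfiable. The procedure guesses
$S\ne S'$, makes the two queries, and fails if the answers differ. Suppose that
they agree and that $G_m$ has a unique solution.

If $L$ has type $p$, then $L$ is $o_k$ or $o_k\oplus w$ for a variable $w$ of
$G_m$. The value of $w$ does not depend on the set, so
$\bigvee_{j\in S}e_{a_j}=\bigvee_{j\in S'}e_{a_j}$. At most one of the gates
$e_{a_j}$ is true, and therefore $e_{a_j}=0$ for every $j$ in the symmetric
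difference of $S$ and $S'$. Return $a_j$ for the least such $j$.

If $L$ has type $q$, then $L$ is $e_{a_1}$ or $e_{a_1}\oplus o_j$. Such a form
equals $1$ if $e_{a_1}=1$, and it equals $0$ if $e_{a_2}=1$, because in both cases
all the gates $o_j$ are false. Return $a_1$ if $b=0$, and $a_2$ if $b=1$.

\emph{Step 4: the output.} For each $m<k$, start with $J_m=\{1,\dots,s\}$ and
remove indices by Step~3 until $|J_m|<k$. The union of the sets $J_m$ has fewer
than $k^2\le s$ elements. Output an index $a$ outside this union. If $K\land E$ is
satisfiable, let $m$ be the number of solutions of $F_R$. Then $a$ was removed
from $J_m$, so the first component of the unique solution of $G_m$ gives a
solution of $K\land E$ with $e_a=0$.

The procedure makes at most $R+2ks$ queries. The advice, the guesses, the answers
and the sets $J_m$ have small length. Any clause of a query can be computed from
these data and from $E$ in small time. This gives the required time and space
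bounds. \qed
\end{proof}

We apply the lemma twice. The first application evaluates a function in small
space, although a solution of its circuit is too long to be stored.

\begin{lemma}\label{lem:eval}
If $f\colon\bits^n\to\bits$ is defined by a thin circuit of size $\tO(t)$, then
some procedure computes $f$ in time $\tO(t^c)$.
\end{lemma}
\begin{proof}
Take $s$ copies of the circuit, with distinguished inputs $(x_a,y_a)$, and add
input bits $b_1,\dots,b_s$. Add gates $e_1,\dots,e_s$, where $e_a$ says that $a$
is the only index with $y_a\neq b_a$. Accept if all copies accept. This circuit
$K$ is thin and has size $\tO(t)$.

Given an $s$-element set $A\subseteq\bits^n$ and a claimed value of $f$ for each
element, let $E$ be the unit clauses that set $x_1,\dots,x_s$ to the elements of
$A$ in increasing order and $b_1,\dots,b_s$ to the claimed values. Then $K\land E$
is satisfiable, and $y_a=f(x_a)$ in all its solutions. Suppose that the procedure
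of Lemma~\ref{lem:select} returns $a$. Then the $a$-th claim is not the only false
one. In particular, if all the other claims are true, so is the $a$-th.

Say that a set $D$ of $s-1$ strings \emph{covers} $x\notin D$ if, on
$A=D\cup\{x\}$ with all claims true, some guess makes that procedure return the
position of $x$. Every $s$-element set contains an element covered by the other
elements. Let $Y\subseteq\bits^n$ and $|Y|\ge s$. By averaging, some
$D\subseteq Y$ covers at least
\[
\binom{|Y|}{s}\Big/\binom{|Y|}{s-1}=\frac{|Y|-s+1}{s}
\]
elements of $Y\setminus D$. Removing them and $D$ decreases $|Y|$ by at least
$|Y|/s$. Start with $Y=\bits^n$. After at most $sn$ removals, fewer than $s$
strings remain. Put into the advice these strings, all the chosen sets $D$, and
the values of $f$ on all the stored strings. This advice is small.

On input $x$, output the stored value if there is one. Otherwise guess a stored
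set $D$ and a bit $b$. Run the procedure of Lemma~\ref{lem:select} on
$D\cup\{x\}$, claiming $b$ for $x$ and the stored values for $D$. Output $b$ if it
returns the position of $x$, and fail otherwise. We have seen that every output
is correct. Since $x$ is covered by a stored set, some guess leads to an output.
\qed
\end{proof}

The second application checks many steps of a computation at once. We write
$g^B$ for the $B$-fold iterate of $g$.

\begin{lemma}\label{lem:iter}
Let $g\colon\bits^d\to\bits^d$ be defined by a thin circuit of size $\tO(t)$, and
let $B\le2t$ be a power of two. Then $g^B$ is defined by a thin circuit of size
$\tO(t^c)$.
\end{lemma}
\begin{proof}
Let $K$ be the circuit for $g$, with distinguished inputs $x,y$. For a sequence
$C=(C_0,\dots,C_B)$ of $d$-bit strings, call an index $j<B$ \emph{bad} if
$g(C_j)\neq C_{j+1}$. We first construct a procedure that, on input $C$, finds a
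nonempty list of fewer than $s$ indices that contains a bad index if there is
one.

Extend $K$ to a circuit $K^*$ as follows. Its new inputs are a $d$-bit string $y'$
and binary numbers $i<B$ and $a\le s$. It has gates $\delta_j$ expressing $i=j$
for $0\le j<B$, and gates $e_h$ expressing $a=h$ for $1\le h\le s$. It accepts if
$K$ accepts and $y\neq y'$. The circuit $K^*$ is thin, has size $\tO(t)$, and does
not depend on $C$.

The procedure keeps a list of binary strings of equal length, initially
containing only the empty string. An index is \emph{alive} if its $(\log B)$-bit
representation has a prefix in the list. We maintain the invariant that, if some
index is bad, then some alive index is bad. In each of $\log B$ phases, replace
every string by its two one-bit extensions. Then, while the list has at least $s$
strings, delete one of them as follows.

For an alive index $j$, let $a(j)$ be the position of its prefix in the list if
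this position is at most $s$, and let $a(j)=0$ otherwise. Let $E$ contain the
clause $\lnot\delta_j$ for every $j$ that is not alive. For every alive $j$, let
it contain the implications
\[
\delta_j\to(x=C_j),\qquad \delta_j\to(y'=C_{j+1}),\qquad \delta_j\to(a=a(j)),
\]
written bit by bit as clauses of width two. Repeat the unit clauses so that every
$j$ contributes equally many clauses. Then any clause of $E$ is computable in
small time from $C$ and the list. The values of $i$ in the solutions of
$K^*\land E$ are exactly the bad alive indices. Apply Lemma~\ref{lem:select}, and
delete the string whose position it returns. This preserves the invariant.

After the last phase the list consists of the required indices. The procedure
outputs the corresponding pairs $(C_j,C_{j+1})$, repeating one of them to obtain
exactly $s$ pairs. It applies Lemma~\ref{lem:select} at most $s\log B$ times, so
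its guess and space are small and its running time is $\tO(t^c)$.

Now turn this procedure into a circuit by Lemma~\ref{lem:sim}. Attach $s$ copies
of $K$, and require them to accept with $(x,y)$ equal to the $s$ output pairs. If
no index is bad, then $C$ extends to a solution. If some index is bad, then every
output contains a pair that $K$ cannot accept, and $C$ does not extend to a
solution. So the circuit defines $g^B$, with distinguished inputs $C_0$ and
$C_B$. It is succinct and has size $\tO(t^c)$. In every solution we have
$C_j=g^j(C_0)$ for all $j$. Hence a solution is determined by $C_0$, the guess of
the procedure, and $s$ solutions of $K$, and the circuit is thin. \qed
\end{proof}

\begin{lemma}\label{lem:speedup}
If $c<\phi$, then there is $0<\beta<1$, depending only on $c$, such that every
Boolean function defined by a thin circuit of size $\tO(t)$ is also defined by a
thin circuit of size $\tO(t^\beta)$.
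\end{lemma}
\begin{proof}
Put $D_r=1+\sum_{i=0}^{r-1}c^i$. As $r$ grows, $c^{r+1}/D_r$ tends to $c(c-1)$,
which is less than $1$ because $c<\phi$. Fix $r$ with $\beta=c^{r+1}/D_r<1$, and
put $\tau=t^{c/D_r}$.

By Lemma~\ref{lem:eval}, the given function $f$ is computed by a procedure in
time $t^cs^a$ for some constant $a$. Include the input and the guess in the
configuration of this procedure. Let $g$ map a configuration to the next one and
leave halting configurations unchanged. It is computed by a small circuit.

Put $g_0=g^{\lceil\tau s^a\rceil}$. A chain of copies of the circuit for $g$
defines $g_0$. It is succinct, has size $\tO(\tau)$, and has one solution for each
argument, so it is thin. For $0\le i<r$, put $g_{i+1}=g_i^{B_i}$, where $B_i$ is
the least power of two with $B_i\ge\tau^{c^i}$. Since
$\tau^{c^i}\le t^\beta\le t$, Lemma~\ref{lem:iter} applies at each stage. It shows
by induction that $g_i$ is defined by a thin circuit of size $\tO(\tau^{c^i})$.
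For $g_r$ this size is $\tO(t^\beta)$, and $g_r$ performs at least
\[
\tau s^a\prod_{i=0}^{r-1}\tau^{c^i}=s^a\tau^{D_r}=t^cs^a
\]
steps of the procedure.

Add to the circuit for $g_r$ inputs $x$, $y$ and $\gamma$. Check that the argument
of $g_r$ is the initial configuration on input $x$ with guess $\gamma$, and that
its value is a halting configuration with output $y$. The resulting circuit is
thin and defines $f$. \qed
\end{proof}

\section{Lower bounds for DPLL on satisfiable formulas}

\begin{theorem}\label{thm:picker}
For every $c<(1+\sqrt5)/2$ there is $\varepsilon>0$ such that no deterministic
random-access picker works in time $O(N^c)$ and space $O(N^\varepsilon)$.
\end{theorem}
\begin{proof}
We may assume that $c>1$. Suppose that such a picker exists for a value
$\varepsilon\le1$, which we choose below as a function of $c$.

To decide whether a $5$-CNF is satisfiable, repeatedly substitute the answer of
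the picker until no clause is left or an empty clause appears. Since $c<2$, this
takes polynomial time with an absolute bound on the degree. Hence $\cP=\NP$, and
every fixed problem in the polynomial hierarchy is solved in polynomial time of a
degree that does not depend on the picker, on $c$, or on $\varepsilon$.

There are only $2^{O(n2^{n/2})}$ circuits with at most $2^{n/2}$ gates, counting
the choice of distinguished inputs. So for large $n$ some function
$\bits^n\to\bits$ is not defined by any of them. Let $f_n$ be the
lexicographically first such function. Computing $f_n(x)$ from $(x,1^{2^n})$ is a
fixed problem in the polynomial hierarchy. Therefore a Turing machine computes
$f_n$ in time $2^{O(n)}$, with an absolute constant in the exponent. Its tableau
gives a circuit that defines $f_n$ and has at most $2^{\kappa n}$ gates, where
$\kappa\ge1$ is an absolute constant. This circuit has $2^n$ solutions, and its
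gates are described by a circuit of size $n^{O(1)}$.

Put $t=2^{\kappa n}$ and $s=\lceil t^\varepsilon\rceil$. For large $n$, the circuit
for $f_n$ has a description of size at most $s$ and at most $2^s$ solutions, so it
is thin. Choose $j$ with $\kappa\beta^j\le1/4$, and apply Lemma~\ref{lem:speedup}
$j$ times. We obtain a circuit that defines $f_n$ and has size at most
$2^{n/4}s^A$. By the convention of Section~\ref{sec:space}, the exponent $A\ge1$
depends only on $c$. Now take $\varepsilon=1/(5A\kappa)$. Then $s^A=O(2^{n/5})$,
and for large $n$ the circuit has fewer than $2^{n/2}$ gates. This contradicts the
choice of $f_n$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $c<(1+\sqrt5)/2$ there is $\varepsilon>0$ such that the following holds.
Let $H$ be a deterministic random-access heuristic that works in time $O(N^c)$ and
space $O(N^\varepsilon)$. Then there are infinitely many satisfiable $7$-CNF
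formulas $\Phi$, with $n$ variables and $O(n)$ clauses, such that for
$(x,b)=H(\Phi)$ the formula $\Phi[x\coloneqq b]$ is unsatisfiable and requires
resolution refutations of size $2^{\Omega(n)}$. In particular, $\DPLL_H$ makes
$2^{\Omega(n)}$ recursive calls on these formulas.
\end{theorem}
\begin{proof}
Choose $c'$ with $c<c'<\phi$, and take the value $\varepsilon$ that
Theorem~\ref{thm:picker} gives for $c'$. If $H$ erred on only finitely many
formulas $\widehat F$, then the second part of Lemma~\ref{lem:hard} would give a
picker with time $O(N^{c'})$ and space $O(N^\varepsilon)$. So $H$ errs on
infinitely many of them, and the first part of Lemma~\ref{lem:hard} gives the
bound on refutations. The algorithm $\DPLL_H$ first runs on
$\Phi[x\coloneqq b]$, and the recursion tree of that call yields a resolution
refutation of at most the same size. \qed
\end{proof}

Only the first call of the heuristic matters in this proof, so the later calls may
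use unlimited resources. The hard formulas have no unit clauses and no pure
literals, so the corresponding rules do not change them before that call. The
bound therefore also holds with these rules and with clause learning, provided
that the first decision is abandoned only after it has been refuted in resolution.

\begin{theorem}\label{thm:logspace}
If $\cL\neq\NP$, then the conclusion of Theorem~\ref{thm:main} holds for every
deterministic heuristic that uses $O(\log N)$ space. If $\cL=\NP$, then for some
such heuristic $\DPLL_H$ makes at most $n$ recursive calls on every satisfiable
formula with $n$ variables.
\end{theorem}
\begin{proof}
If $\cL=\NP$, a heuristic can take the first variable $x$ of $\Phi$ and test in
logarithmic space whether $\Phi[x\coloneqq0]$ is satisfiable. So it never errs.

For the first claim, by Lemma~\ref{lem:hard} it suffices to show that a
logarithmic-space picker implies $\cL=\NP$. It implies $\cP=\NP$, as in the proof
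of Theorem~\ref{thm:picker}. It remains to solve in logarithmic space the circuit
value problem, which is complete for $\cP$ under logarithmic-space
reductions~\cite{Ladner}.

Let $w_1,\dots,w_l$ be the gates of a circuit whose inputs are constants, with
output $w_l$. We maintain an index $j$ and a bit $b$ such that $w_l=w_j\oplus b$.
Initially $j=l$ and $b=0$. Let $F$ consist of the clauses that describe the gates
$w_1,\dots,w_j$, together with clauses making a new variable $q$ equal to $w_j$.
It has exactly one satisfying assignment. Query $F$ with masks $p=w_j$ and $q$ and
with $X=\emptyset$. The answer gives either the value of $w_j$ or the value of
$w_j\oplus w_i$ for some $i<j$. In the first case we know $w_l$. In the second case
we replace $j$ by $i$, update $b$, and repeat. The index decreases at each
iteration, and only $j$ and $b$ are kept between iterations. Thus $\cP=\cL$. \qed
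\end{proof}

\end{document}
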